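# Beyond Poisson: Near-Tight Error Bounds for Join Samplers that Preserve User-Level Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Select-Join-Aggregate (SJA) queries are expensive to answer under user-level differential privacy (DP). The DP-S4S mechanism of Qiu, Xiao and Yang lowers the cost by keeping each of the $n$ join tuples independently with probability $q$, which adds sampling error $\sqrt{n/q}$. Dependent sampling can be far more accurate, but the tuples it selects from other users may reveal that a given user is present.

We determine, up to polylogarithmic factors, the least sampling error of a *stable* sampler. Such a sampler adds at most $\varepsilon$ to the privacy loss of any mechanism run on its output. Suppose that each tuple has at most $l=O(1)$ owners, each user owns at most $\Delta$ tuples, $1/\Delta\le q\le1/2$, and the sampler may read the whole join. For constant $\varepsilon$ and sufficiently small inverse-polynomial $\delta$, the optimal worst-case error on large joins is $(q\Delta)^{1/2-2^{-l}}/q$ for a scalar query. For a vector query with at least $q\Delta$ entries, it is $(q\Delta)^{1/2-2^{-l-1}}/q$ per entry. Our bounds also match for every $\varepsilon\le1$ and every dimension.

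The upper bound is a polynomial-time unweighted sampler. The lower bound allows arbitrary weights. With sufficiently many groups, it also covers samplers that lose a constant factor in privacy.

## 1 Introduction

*Differential privacy* limits what a released answer reveals about an individual. In a relational database the appropriate unit of protection is the *user*, together with every record that depends on that user. After a join, one user may own many result tuples, and one tuple may have several owners. An edge of a social network has two owners, and a triangle has three.

Accurate mechanisms for SJA queries in this setting, such as R2T [6] and PMSJA [7], solve optimization programs over the whole join result. DP-S4S [13] makes these programs smaller by first taking a Poisson sample of the join tuples. The price is a sampling error of $\sqrt{n/q}$. This term grows with the database, whereas the error due to privacy depends essentially only on the largest contribution of a user.

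Without privacy, the remedy is to *balance* the sample, for example by taking exactly a $q$ fraction of each group. With privacy, balance is dangerous. If the tuples of a user $u$ are erased from a balanced sample, the groups that $u$ touched become unbalanced. A mechanism can therefore detect $u$ without looking at any tuple of $u$. This raises the question of how much balance is compatible with user-level DP.

This paper answers the question for *stable* samplers, whose choices among the other tuples are $(\varepsilon,\delta)$-indistinguishable with and without $u$. Let $\Lambda=q\Delta\ge1$. Table 1 gives the answer for constant $\varepsilon$. Theorems 3.4 and 4.1 give it for all $\varepsilon\le1$ and all dimensions $d$.

| Owners per tuple | 1 | 2 | 3 | constant $l$ |
|---|---|---|---|---|
| Poisson sampling | $\sqrt{qn}$ | $\sqrt{qn}$ | $\sqrt{qn}$ | $\sqrt{qn}$ |
| Optimal, scalar | $1$ | $\Lambda^{1/4}$ | $\Lambda^{3/8}$ | $\Lambda^{1/2-2^{-l}}$ |
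| Optimal, $d\ge\Lambda$ | $\Lambda^{1/4}$ | $\Lambda^{3/8}$ | $\Lambda^{7/16}$ | $\Lambda^{1/2-2^{-l-1}}$ |

*Table 1. Worst-case sampling error per query, multiplied by $q$, up to polylogarithmic factors. The bounds match when $q\le 1/2$, $0<\delta\le c_l\varepsilon/\sqrt\Lambda$, and joins with $l\Delta^3/\varepsilon^2$ tuples are allowed.*

The exponents come from shared ownership. A total can be balanced only if each user's share of it is balanced, since erasing that share must go unnoticed. A user's share can in turn be balanced only if the part shared with each co-owner is balanced, and so on for $l$ levels. At each level, the attainable variance is the geometric mean of $\Lambda$ and the variance one level below. Section 3 gives a sampler that attains this recursion, and Section 4 shows that no stable sampler does better.

We also obtain three related results.

- A sampler with $\varepsilon=\delta=0$ has worst-case error $\Omega(\sqrt{n/q})$. So the choice made in DP-S4S is optimal among perfectly stable samplers.
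- For $d\ge2l\Lambda^2$, the vector lower bound holds without stability. It suffices that the sampler turns $1$-DP mechanisms into $(O(1),1/\sqrt\Lambda)$-DP mechanisms.
- A variant of our sampler has instance-specific error. It removes the term $\sqrt{n/q}$ from the scalar guarantee of DP-S4S under approximate DP, at the cost of solving quadratic programs on the full join.

Our lower bounds concern the error of the sample, and do not bound the total error of arbitrary private mechanisms. Their hard instances are general joins with $l$ foreign keys to the user relation.

## 2 Background

Section 2.1 fixes the privacy notation, Section 2.2 defines the problem, and Section 2.3 reviews earlier work.

### 2.1 Differential Privacy

We write $Y\approx_{\varepsilon,\delta}Y'$ if $\Pr[Y\in O]\le e^\varepsilon\Pr[Y'\in O]+\delta$ for all events $O$, and likewise with $Y$ and $Y'$ exchanged. A mechanism is $(\varepsilon,\delta)$-DP if its outputs on neighboring inputs satisfy this relation. The Rényi divergence is $\mathrm D_\alpha(P\|Q)=\frac1{\alpha-1}\ln\int P^\alpha Q^{1-\alpha}$.

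### 2.2 Sampling SJA Queries with User-Level DP

**SJA queries.** An instance is a set $T$ of $n$ join tuples. Tuple $t$ has a set $O_t$ of between $1$ and $l$ owners, and a value $w_t\in\mathbb R^d$ with $\|w_t\|_2\le1$. The queries are $f_g(T)=\sum_{t\in T}w_{t,g}$ for $g\in[d]$. In a *group-by* query each $w_t$ has at most one nonzero entry, which equals $1$ for COUNT.

Let $T_u$ be the set of tuples owned by $u$, and let $T-u=T\setminus T_u$. The instances $T$ and $T-u$ are neighbors. As in [13], a public bound $\Delta$ satisfies $\tau^*(T):=\max_u|T_u|\le\Delta$.

**Samplers.** A *sampler of rate $q$* maps $T$ to random weights $X=\lambda(T)\in\mathbb R^T$, with at most $q|T|$ nonzero weights in expectation. The sample consists of the tuples of nonzero weight, together with their weights. Its *sampling error* is

$$\operatorname{err}(\lambda,T)=\max_g\Big(\mathbf E\Big[\Big(\sum_{t\in T}X_tw_{t,g}-f_g(T)\Big)^2\Big]\Big)^{1/2}.$$

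The next definition, and its use with downstream mechanisms, are due to Aden-Ali et al. [1] in the setting of graph projections.

**Definition 2.1 (Stability).** A sampler is $(\varepsilon,\delta)$-stable if $\lambda(T)-u\approx_{\varepsilon,\delta}\lambda(T-u)$ for all $T$ and $u$.

**Lemma 2.2.** Let $\lambda$ be $(\varepsilon,\delta)$-stable. Suppose that $\mathcal M(X)\approx_{\varepsilon_0,\delta_0}\mathcal M(X-u)$ for every sample $X$ and user $u$. Then $\mathcal M\circ\lambda$ is $(\varepsilon+\varepsilon_0,\ e^{\varepsilon_0}\delta+e^\varepsilon\delta_0)$-DP.

*Proof.* Averaging over the sample gives $\mathcal M(\lambda(T))\approx_{\varepsilon_0,\delta_0}\mathcal M(\lambda(T)-u)$. Post-processing gives $\mathcal M(\lambda(T)-u)\approx_{\varepsilon,\delta}\mathcal M(\lambda(T-u))$. Chain the two relations. ∎

Poisson sampling is $(0,0)$-stable. It therefore preserves approximate DP for every mechanism that is private on arbitrary sets of tuples, a point left open in [13].

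**The optimal variance.** Throughout, $l$ is a constant, $q\le1/2$ and $\Lambda=q\Delta\ge1$. Unless stated otherwise, $0<\varepsilon\le1$. Define $V_l=1$ and

$$V_{i-1}=\min\Big\{\Lambda,\frac{\sqrt{\Lambda V_i}}\varepsilon\Big\}\quad(2\le i\le l),\qquad V_0=\frac{\min\{\sqrt d\,V_1,\ \sqrt{\Lambda V_1}\}}\varepsilon.\tag{1}$$

Thus $V_1=\min\{\Lambda,(\Lambda/\varepsilon^2)^{1-2^{1-l}}\}$. We will show that the optimal error is $\sqrt{V_0}/q$ up to polylogarithmic factors.

Our samplers take a public size parameter $N\ge3$. Their accuracy requires $n\le N$, but their stability does not. The notation $\tilde O$ hides factors that depend on $l$ or are polylogarithmic in $N$, $\Delta$ and $1/\delta$. Running times count real arithmetic operations and Gaussian draws.

### 2.3 Existing Solutions

**R2T and DP-S4S.** For a scalar query with values in $[0,1]$, R2T [6] is $(\varepsilon,0)$-DP on arbitrary sets of tuples. With probability $0.99$ its error is $\tilde O(\max\{1,\tau^*\}/\varepsilon)$. When $q\tau^*\ge1$, the bound stated for DP-S4S [13] is $\tilde O(\sqrt{n/q}+\tau^*/\varepsilon)$. The earlier S&E mechanism [9] samples users, and its sampling error also grows with $n$.

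**Data-dependent preprocessing.** Bun et al. [3] show that stratified and other data-dependent designs can degrade record-level privacy. Aden-Ali et al. [1] construct a stable projection onto bounded-degree graphs. Their aim is to bound contributions, while ours is to shrink an instance and preserve its aggregates.

**Techniques we build on.** Balanced sampling by a martingale goes back to the cube method [5], and Gaussian walks are standard in discrepancy theory [2, 11]. A covariance of the form $(I+P)^{-1}$ also governs the Gram–Schmidt walk design [10]. Our lower bound uses the fingerprinting method [4, 8] with the arcsine prior of Tardos [15]. The new ingredients are the hierarchy of owner sets in the sampler and the nested tracing argument that matches it.

## 3 Balanced Sampling of Join Tuples

Our sampler starts with inclusion probability $q$ for every tuple, and moves these probabilities toward $0$ or $1$ in small Gaussian steps. Steps that create imbalance are made unlikely by a quadratic penalty. Section 3.1 describes the walk, and Section 3.2 chooses a penalty that makes it stable. Sections 3.3 and 3.4 give the error bounds. In this section $0<\delta<1$, and

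$$\gamma=\frac1{\sqrt{4\ln N}},\qquad R=\Big\lceil\frac{32\ln N}{\gamma^2}\Big\rceil,\qquad\alpha=1+\frac{\ln(4/\delta)}\varepsilon,\qquad\eta=\frac1{2\alpha\sqrt R}.$$

### 3.1 The Penalized Walk

Below, $\operatorname{clip}$ truncates each coordinate to $[-1,1]$.

> **Algorithm 1: Balanced sampling**
>
> **Input:** tuples $T$, rate $q$, and a matrix $P\succeq0$ indexed by $T$ with all $P_{tt}\le1$.
>
> 1. Set $x\gets(q,\dots,q)$.
> 2. Repeat $R$ times:
>    - set $D\gets\operatorname{diag}(\min\{x_t,1-x_t\})$;
>    - draw $\zeta\sim\mathcal N(0,(I+DPD)^{-1})$;
>    - set $x\gets x+D\operatorname{clip}(\gamma\zeta)$.
> 3. Put each $t$ into $S$ independently with probability $x_t$, and return $X=\mathbf 1_S/q$.

**Lemma 3.1 (Properties of the Walk).** Algorithm 1 includes each tuple with probability exactly $q$. Moreover:

1. For every $a\in\mathbb R^T$, $\mathbf{Var}\langle a,\mathbf 1_S\rangle\le2q(1-q)\|a\|_2^2$.
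2. If $n\le N$, $\|a\|_\infty\le1$, $v\ge1$ and $aa^\top\preceq vP$, then $\mathbf{Var}\langle a,\mathbf 1_S\rangle\le133\,v\ln N$.
3. For every $a\in[0,1]^T$, with probability at least $1-\beta$, all states of the walk satisfy $\langle a,x\rangle\le2q\|a\|_1+2R\gamma^2\ln(1/\beta)$.

The proof is in Appendix B.1. By part 1, even a query that was not declared in advance has at most twice its Poisson variance.

For stability, we compare the walks on $T$ and $T-u$ one round at a time. At a state $x$ of the walk on $T$, consider two laws: that of $\zeta$ restricted to $T-u$, and that of the vector drawn by the walk on $T-u$ at the restricted state. Call $x$ *safe* if these laws satisfy $(\alpha-1)\mathrm D_\alpha\le\alpha^2\eta^2$ in both directions.

**Lemma 3.2 (Composition over Rounds).** If the walk on $T$ visits only safe states with probability at least $1-\delta/6$, then $\lambda(T)-u\approx_{\varepsilon,\delta}\lambda(T-u)$.

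The proof, in Appendix B.2, is Rényi composition [12] with the coordinates of $T_u$ treated as hidden state.

### 3.2 Choosing the Penalty

For each query $g$ and each set $A$ of at most $l$ users, define $a_{g,A}\in\mathbb R^T$ by $a_{g,A}(t)=w_{t,g}\mathbf 1[A\subseteq O_t]$. We use

$$P=\sum_{g,A}\frac{a_{g,A}a_{g,A}^\top}{v_{|A|}}.\tag{2}$$

Only the terms with $A=\varnothing$ are needed for accuracy. The other terms allow $v_0$ to be small.

Set $H=2^l(2\Lambda+2R\gamma^2\ln(6/\delta))$, $v_l=2^l$ and $\bar v_i=\min\{v_i,H\}$. In analogy with (1), let

$$v_{i-1}=\frac l\eta\sqrt{H\bar v_i}\quad(2\le i\le l),\qquad v_0=\frac l\eta\min\{\sqrt d\,\bar v_1,\sqrt{H\bar v_1}\}.$$

Every $v_i$ is at least $2^l$, so $P_{tt}\le1$.

**Lemma 3.3 (Erasing a User).** With penalty (2), every state with $\sum_{t\in T_u}x_t\le H/2^l$ is safe.

*Proof.* Let $b_{g,A}=Da_{g,A}/\sqrt{v_{|A|}}$. Split $\zeta=(\zeta',\zeta_u)$ according to $T=(T-u)\cup T_u$.

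If $u\in A$, then $b_{g,A}$ is supported on $T_u$. On these coordinates, let $K_u=I+\sum_{g,\,A\ni u}b_{g,A}b_{g,A}^\top$. Collect the vectors $b_{g,A}$ with $u\notin A$ as the rows of a matrix $[B'\ B_u]$. The density of $\zeta$ is proportional to

$$\exp\Big(-\tfrac12\big(\|\zeta'\|^2+\zeta_u^\top K_u\zeta_u+\|B'\zeta'+B_u\zeta_u\|^2\big)\Big).$$

Integrating out $\zeta_u$ shows that $\zeta'$ has precision matrix

$$K_1=I+B'^\top(I+\Gamma)^{-1}B',\qquad\text{where }\Gamma=B_uK_u^{-1}B_u^\top.$$

The walk on $T-u$ uses the precision matrix $K_0=I+B'^\top B'$. The matrix $Q=B'K_0^{-1/2}$ has operator norm at most $1$, so

$$\|I-K_0^{-1/2}K_1K_0^{-1/2}\|_F=\|Q^\top\Gamma(I+\Gamma)^{-1}Q\|_F\le\|\Gamma\|_F.$$

By Lemma A.1, it remains to show that $\|\Gamma\|_F\le\eta$.

The key observation is that the restriction of $a_{g,A}$ to $T_u$ is $a_{g,A\cup\{u\}}$, which is penalized at the next level or is zero. Define

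$$W_i=\sum_{g,\ A\ni u,\ |A|=i}(Da_{g,A})(Da_{g,A})^\top,\qquad G_i=\frac{K_u^{-1/2}W_iK_u^{-1/2}}{v_{i-1}}.$$

Then $B_u^\top B_u=\sum_{i=1}^lW_i/v_{i-1}$, and hence $\|\Gamma\|_F=\|\sum_iG_i\|_F$.

We have $W_i\preceq v_iK_u$ and $\operatorname{tr}W_i\le2^l\sum_{t\in T_u}D_{tt}^2\le H$. Since $K_u\succeq I$, it follows that $\operatorname{tr}G_i\le H/v_{i-1}$ and $\|G_i\|_{\rm op}\le\bar v_i/v_{i-1}$. Therefore

$$\|G_i\|_F\le\sqrt{H\bar v_i}/v_{i-1}.$$

In addition, $G_1$ has rank at most $d$, so $\|G_1\|_F\le\sqrt d\,\bar v_1/v_0$. Thus $\|G_i\|_F\le\eta/l$ for every $i$. ∎

### 3.3 Utility Analysis

**Theorem 3.4 (Upper Bound).** Algorithm 1 with penalty (2) is an $(\varepsilon,\delta)$-stable sampler of rate $q$ and runs in polynomial time. If $n\le N$, its sampling error is $\tilde O(\sqrt{V_0}/q)$.

*Proof.* Apply Lemma 3.1(3) to $\mathbf 1_{T_u}$ with $\beta=\delta/6$. Lemmas 3.3 and 3.2 then give stability.

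By Lemma 3.1(2) with $a=a_{g,\varnothing}$, the error is at most $\sqrt{133v_0\ln N}/q$. Since $H=\tilde O(\Lambda)$ and $l/\eta=\tilde O(1/\varepsilon)$, induction gives $\bar v_i=\tilde O(V_i)$ for $i\ge1$, and then $v_0=\tilde O(V_0)$.

At most $2^ln$ sets $A$ contribute to (2). Each of the $R=O(\log^2N)$ rounds draws one $n$-dimensional Gaussian. ∎

**Corollary 3.5.** Consider a scalar query with values in $[0,1]$ and $n\le N$. Running R2T on $S$ and dividing by $q$ is $(2\varepsilon,3\delta)$-DP. With probability $0.9$, its error is

$$\tilde O\Big(\frac{\tau^*(T)+1/q}\varepsilon+\frac{\sqrt{V_0}}q\Big).$$

*Proof.* Privacy follows from Lemma 2.2. Lemma 3.1(3), a Chernoff bound for Step 3, and a union bound over at most $lN$ users give $\tau^*(S)=\tilde O(q\tau^*(T)+1)$ with probability $0.99$. Combine the guarantee of R2T with Chebyshev's inequality for the sampling error. ∎

**A near-linear-time variant.** Keep only the terms $A=\varnothing$ in (2), and set $v_0=H/\eta$. In the proof of Lemma 3.3 only $G_1$ remains, and $\|G_1\|_F\le\operatorname{tr}G_1\le\eta$. So the sampler is still stable, and its error is $\tilde O(\sqrt{\Delta/(q\varepsilon)})$. For scalar and group-by queries, $I+DPD$ is block diagonal, and each block is the identity plus a rank-one matrix. The total time is then $O(n\log^2N)$.

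### 3.4 Instance-Specific Error

The public bound $\Delta$ can greatly exceed $\tau^*(T)$. In that case we can weaken the penalty on the tuples of heavy users.

**Theorem 3.6.** There is an $(\varepsilon,\delta)$-stable sampler of rate $q$ whose sampling error for $n\le N$ is $\tilde O\big((\sqrt{\tau^*(T)/q}+1/q)/\varepsilon\big)$. It solves $O(\log\Delta)$ convex quadratic programs on $T$ and then runs Algorithm 1.

The proof is in Appendix B.3.

**Comparison with DP-S4S.** With this sampler, the proof of Corollary 3.5 gives total error $\tilde O((\tau^*+1/q)/\varepsilon)$. For COUNT, every rate $q\ge1/\tau^*$ then matches the bound of R2T on the full join. The bound for Poisson sampling does so only when $q\gtrsim n\varepsilon^2/(\tau^*)^2$. Because Theorem 3.6 optimizes over all of $T$, its purpose is to build a small reusable sample. We claim no speed-up from it for a single query.

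## 4 Lower Bounds for Join Samplers

This section shows that recursion (1) cannot be improved. Let $\kappa=1/(8l)$, $\rho=\kappa/96$ and $c=\rho^l/104$.

**Theorem 4.1 (Lower Bound).** Let $d\ge1$ and $0\le\delta\le c\varepsilon/\sqrt\Lambda$. Every $(\varepsilon,\delta)$-stable sampler of rate $q$ has sampling error $\Omega_l(\sqrt{V_0}/q)$ on some group-by COUNT instance with at most $d$ groups and at most $l\Delta^3/\varepsilon^2$ tuples.

Write $\chi(y)=\min\{y^2,1\}$ and $\mu=\lfloor1/(2q)\rfloor\ge1/(4q)$. The perfectly stable case shows the basic idea.

**Lemma 4.2 (Optimality of Poisson Sampling).** For $n\ge1/q$, every $(0,0)$-stable sampler of rate $q$ has error $\Omega(\sqrt{n/q})$ on some scalar COUNT instance with at most $n$ tuples.

*Proof.* Take $M=\lfloor n/\mu\rfloor$ users, each the sole owner of $\mu$ tuples. In expectation, at least $M/2$ users have no sampled tuple, and each of these contributes error $-\mu$. Now keep a uniformly random subset of the users. By stability, the sample of this subinstance has the law of the restricted original sample. By Lemma A.2, its mean squared error is at least $\mu^2M/192$. ∎

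**Challenges.** For $\varepsilon>0$, group privacy lets us erase only about $1/\varepsilon$ users. To do better, we place each user in $J$ independently randomized sums. The influence of the user on a typical sum is then only $\varepsilon/\sqrt J$, so about $\sqrt J/\varepsilon$ users can be erased from it. We must also repeat this argument at $l$ levels, with the sums of one level serving as the summands of the next. Sections 4.1 and 4.2 set up the instance and the influence bound, and Section 4.3 carries out the induction.

### 4.1 The Hard Instance

Set $L_l=1$. For $i=l,\dots,1$, define the following.

- $J_i$ is the largest power of two that is at most $\Lambda/L_i$, and also at most $d$ if $i=1$.
- $M_i=\max\{1,\lfloor c\sqrt{J_i}/\varepsilon\rfloor\}$, capped at $J_i$ if $i\ge2$.
- $L_{i-1}=M_iL_i$.

Then $L_i\le\Lambda$ for $i\ge1$, and $L_0\le\Lambda/\varepsilon$. Each step follows (1) up to a factor depending on $l$, so $L_0=\Omega_l(V_0)$.

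**The forest.** Take a tree of depth $l$ in which each node at depth $i-1$ has $M_i$ children. A node at depth $i$ then has $L_i$ leaves below it. Let $J$ be the largest power of two that is at most $\Lambda$. Choose a prime $p$ between $\max\{J,lL_0\}$ and twice this number. Give the non-root nodes of the tree distinct slopes $\sigma\in\mathbb F_p$.

Make one copy of the tree for each pair $(j,k)$ with $0\le j<J$ and $k\in\mathbb F_p$. In copy $(j,k)$, the node with depth $i$ and slope $\sigma$ is owned by the user

$$(\sigma,\ \lfloor j/J_i\rfloor,\ k-\sigma j).$$

Each leaf carries $\mu$ tuples, owned by the $l$ users on its path. The tuples of copy $(j,k)$ belong to group $j\bmod d$. This instance is the join of a fact table with $l$ copies of the user relation. It has the following properties.

- A user at depth $i$ owns one node in each of $J_i$ trees, and thus owns $J_iL_i\mu\le\Delta$ tuples.
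- Two users have at most one tree in common, since distinct lines meet at most once.
- The trees of a user at depth $1$ lie in distinct groups, since $J_1\le d$.
- The number of tuples is $JpL_0\mu\le l\Delta^3/\varepsilon^2$.

**Random pruning.** Each internal node $s$ independently draws an angle $\theta_s$, uniform in $(0,\pi/2)$, and one of three modes:

- *full*, with probability $1-2\kappa$, in which case $p_s=1$;
- *core*, with probability $\kappa$, in which case $p_s=0$;
- *mixed*, with probability $\kappa$, in which case $p_s=\sin^2\theta_s$.

Each child $r$ of $s$ independently draws a fair bit $a_r$ and a bit $b_r\sim\operatorname{Bernoulli}(p_s)$. We delete the subtree of $r$ if $a_r=b_r=0$. Let $T$ be the set of surviving tuples, and let $X=\lambda(T)$.

**The potential.** For a non-root node $s$, let $\xi_s$ be the sum of $X_t-1$ over the tuples of $T$ below $s$. For a root $s$, take this sum over its entire group. Let $F_s$ be the event that all proper ancestors of $s$ are full. For $s$ at depth $i$, put $\psi_s=\chi\big(\xi_s/(\mu\sqrt{L_i})\big)$. Let $\Psi_i$ be the average of $\mathbf E[\mathbf 1_{F_s}\psi_s]$ over all nodes at depth $i$.

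A leaf satisfies $F_s$ with probability $(1-2\kappa)^l\ge3/4$. The expected fraction of leaves with a sampled tuple is at most $q\mu\le1/2$. A leaf that satisfies $F_s$ and has no sampled tuple has $\xi_s=-\mu$. Hence

$$\Psi_l\ge1/4.\tag{3}$$

### 4.2 Tracing a User

For a node $s$ at depth $i-1$ and a child $r$ of $s$, define a test and a score:

$$\phi_s=\chi\Big(\frac{\xi_s-\sum_{r':\,a_{r'}=0}\xi_{r'}}{\mu\sqrt{L_{i-1}}}\Big),\qquad z_r=\mathbf 1[F_s,\ s\text{ mixed},\ a_r=0]\cdot\frac{2(b_r-\sin^2\theta_s)}{\sin\theta_s\cos\theta_s}.$$

Here $r'$ ranges over the children of $s$. For a user $u$, let $Z_u=\sum_rz_r\,\phi_{\operatorname{parent}(r)}$, summed over the nodes owned by $u$.

**Lemma 4.3 (Tracing).** Under the assumptions of Theorem 4.1, every user $u$ at depth $i$ satisfies

$$\mathbf E Z_u\le8\varepsilon\sqrt{J_i}.\tag{4}$$

*Proof.* Condition on all choices in the pruning except the bits $b=(b_r)$ at the nodes of $u$. This fixes $T-u$. The scores $z=(z_r)$ at these nodes are now independent, with mean $0$ and variance at most $4$.

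Only nodes with $a_r=0$ contribute to $Z_u$. For such a node, the test at its parent omits the subtree of $r$. No other tuple of $u$ lies in the same tree, or in the same group when $i=1$. The test is therefore a fixed function of the weights on $T-u$, with values in $[0,1]$. We can thus write $Z_u=Z(b,X-u)$, where $|Z|\le\|z\|_1$.

Let $Y'=Z(b,\lambda(T-u))$, with the sample drawn independently of $b$. Then $\mathbf EY'=0$ and $\mathbf E|Y'|\le2\sqrt{J_i}$. Also, $\mathbf E\|z\|_1\le2J_i$. Apply stability and Lemma A.3 for each fixed $b$, and average over $b$. This gives

$$\mathbf EZ_u\le2(e^\varepsilon-1)\sqrt{J_i}+4\delta J_i\le8\varepsilon\sqrt{J_i}.\qquad∎$$

### 4.3 From the Leaves to the Roots

**Lemma 4.4 (One Level).** If (4) holds at depth $i$ and $M_i\ge2$, then $\Psi_{i-1}\ge\rho\Psi_i-4\pi c$.

*Proof.* For $s$ at depth $i-1$, let $h_s(\theta)$ be the expectation of $\mathbf 1_{F_s}\phi_s$ when $p_s$ is set to $\sin^2\theta$. We examine both endpoints and then bound their difference.

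*At $\theta=0$.* The children with $a_r=0$ are deleted, so $\phi_s=\psi_s$. The core mode has probability $\kappa$, and hence

$$\mathbf E[\mathbf 1_{F_s}\psi_s]\ge\kappa h_s(0).\tag{5}$$

*At $\theta=\pi/2$.* No child is deleted, so $T$, $X$ and $F_s$ are independent of the children's bits $a_r$. The numerator in $\phi_s$ equals $(\xi_s-\sum_r\xi_r)+\sum_ra_r\xi_r$. Lemma A.2 gives

$$h_s(\pi/2)\ge\frac1{96M_i}\sum_r\mathbf E[\mathbf 1_{F_s}\psi_r\mid s\text{ full}]\ge\frac1{96M_i}\sum_r\mathbf E[\mathbf 1_{F_r}\psi_r].\tag{6}$$

*In between.* The function $h_s$ is a polynomial in $\sin^2\theta$. The logarithmic derivative in $\theta$ of the probability of $b_r$ is $2(b_r-\sin^2\theta)/(\sin\theta\cos\theta)$. If $a_r=1$, then $b_r$ has no effect on the instance or the test, so its contribution to $h_s'$ vanishes. Integrating $h_s'$ against the density $2/\pi$ of $\theta_s$ gives

$$\kappa\big(h_s(\pi/2)-h_s(0)\big)=\frac\pi2\sum_r\mathbf E[z_r\phi_s].$$

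Average this identity over $s$, and group the right side by user. There are $M_i/J_i$ users at depth $i$ per node at depth $i-1$. By (4), the average is at most $4\pi\varepsilon M_i/\sqrt{J_i}$. This is at most $4\pi c$, because $M_i\ge2$ implies $M_i\le c\sqrt{J_i}/\varepsilon$. Combining with (5) and (6) proves the lemma. ∎

*Proof of Theorem 4.1.* If $M_i=1$ and $i\ge2$, each node at depth $i-1$ has the same error as its only child, so $\Psi_{i-1}\ge\Psi_i$. Together with (3) and Lemma 4.4, this gives

$$\Psi_i\ge\frac{\rho^l}4-\frac{4\pi c}{1-\rho}\ge\frac{\rho^l}8\tag{7}$$

for all $i\ge1$, and also for $i=0$ if $M_1\ge2$.

Let $\mathcal E$ be the largest sampling error of $\lambda$ on any subset of the forest's tuples. Put $m=\mu\sqrt{L_0}=\Omega_l(\sqrt{V_0}/q)$. If $M_1\ge2$, then $\mathcal E^2/m^2\ge\Psi_0\ge\rho^l/8$, as required.

If $M_1=1$, let $r$ be the child of a root $s$, and let $u$ be its owner. For each fixed $T$, the difference $\xi_s-\xi_r$ is the error of $X-u$ as a sample of $T-u$ on the group of $s$. By stability,

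$$\mathbf E\chi\big((\xi_s-\xi_r)/m\big)\le e\,\mathcal E^2/m^2+\delta.$$

Since $\chi(y-y')\le2\chi(y)+2\chi(y')$, we obtain $\Psi_1\le(2+2e)\mathcal E^2/m^2+2\delta$. As $2\delta\le\rho^l/16$, inequality (7) again gives $\mathcal E=\Omega_l(m)$. ∎

### 4.4 Samplers That Lose a Constant Factor in Privacy

Stability is not the only way to keep downstream mechanisms private. For example, a sampler might compensate for one user by rewriting the samples of a few others, which multiplies the privacy loss by a constant. For vector queries with many groups, this freedom does not improve the exponent.

**Theorem 4.5.** Fix a constant $\bar\varepsilon\ge1$, and let $\delta\le1/\sqrt\Lambda$ and $d\ge2l\Lambda^2$. Let $\lambda$ be a sampler of rate $q$ such that $\mathcal M\circ\lambda$ is $(\bar\varepsilon,\delta)$-DP for every $(1,0)$-DP mechanism $\mathcal M$ on weighted samples. Then $\lambda$ has sampling error $\Omega_{l,\bar\varepsilon}\big(\Lambda^{1/2-2^{-l-1}}/q\big)$ on some group-by COUNT instance.

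*Proof.* Build the forest with $e^{\bar\varepsilon}$ in place of $\varepsilon$. Now $L_{i-1}=\Omega(\sqrt{\Lambda L_i})$ at every level, so $L_0=\Omega(\Lambda^{1-2^{-l}})$. Also $L_0\le\Lambda$, so there are at most $2l\Lambda^2$ trees. Give each tree its own group.

We show that (4) holds with $e^{\bar\varepsilon}$ in place of $\varepsilon$. Condition as in Lemma 4.3, and fix $b$. Each test in $Z(b,\cdot)$ reads a single tree of $u$ and ignores the tuples of $u$. Every other user occurs in at most one of these trees. Hence $Z(b,\cdot)$ has user-level sensitivity at most $\|z\|_\infty\le\|z\|_2$.

Add Laplace noise of scale $\|z\|_2$ to this function, and clip the result to $[-\|z\|_1,\|z\|_1]$. This is a $(1,0)$-DP mechanism. Averaged over $b$, it differs from $Z$ by at most $2\sqrt{J_i}$ in expected absolute value. Applying Lemma A.3 to its outputs on $\lambda(T)$ and $\lambda(T-u)$ gives

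$$\mathbf EZ_u\le4\sqrt{J_i}+4(e^{\bar\varepsilon}-1)\sqrt{J_i}+4\delta J_i\le8e^{\bar\varepsilon}\sqrt{J_i}.$$

Lemma 4.4 therefore applies. Since each group is a single tree, $M_1=1$ now implies $\Psi_0\ge\Psi_1$. So (7) holds for $i=0$ in all cases, and the error is $\Omega(\mu\sqrt{L_0})$. ∎

## 5 Conclusion

We have determined, up to polylogarithmic factors, how accurately join tuples with a constant number of owners can be sampled while keeping the sample stable. Poisson sampling is optimal when no privacy loss is allowed. With a small loss under approximate DP, the polynomial dependence on the join size disappears, and the number of owners per tuple sets the exponent of the remaining error.

Three questions remain open. The first is the optimal error for $\varepsilon>0$ and $\delta=0$, where our lower bound applies but our sampler does not. The second is whether the optimal exponent can be reached in near-linear time. The third is whether balancing can be combined with the privacy amplification of [13], whose analysis relies on independent sampling.

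## A Useful Lemmas

**Lemma A.1 (Centered Gaussians).** Let $K_0,K_1\succ0$ satisfy $\|I-K_0^{-1/2}K_1K_0^{-1/2}\|_F\le\eta\le1/(2\alpha)$. Then $\mathcal N(0,K_0^{-1})$ and $\mathcal N(0,K_1^{-1})$ satisfy $(\alpha-1)\mathrm D_\alpha\le\alpha^2\eta^2$ in both directions.

*Proof.* Let $e_j$ be the eigenvalues of the matrix inside the norm, and let $p_0,p_1$ be the two densities. For $b\in\{\alpha,1-\alpha\}$,

$$\ln\int p_1^bp_0^{1-b}=\frac12\sum_j\big(b\ln(1-e_j)-\ln(1-be_j)\big).$$

Use $|\ln(1-y)+y|\le y^2$ for $|y|\le1/2$. The linear terms cancel, leaving at most $\frac12(|b|+b^2)\sum_je_j^2\le\alpha^2\eta^2$. ∎

**Lemma A.2 (Random Subset Sums).** For reals $y_0,\dots,y_M$ and independent fair bits $a_1,\dots,a_M$,

$$\mathbf E\,\chi\Big(\frac{y_0+\sum_{j\ge1}a_jy_j}{\sqrt M}\Big)\ge\frac1{96M}\sum_{j\ge1}\chi(y_j).$$

*Proof.* The numerators for $a$ and for its complement have the same law, and they differ by $W=\sum_{j\ge1}(2a_j-1)y_j$. Since $\chi(y-y')\le2\chi(y)+2\chi(y')$, the left side is at least $\frac14\mathbf E\chi(W/\sqrt M)$.

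We have $\mathbf EW^4\le3(\mathbf EW^2)^2$. By the Paley–Zygmund inequality, $W^2\ge\frac12\sum_{j\ge1}y_j^2$ with probability at least $1/12$. Hence

$$\mathbf E\chi(W/\sqrt M)\ge\frac1{24}\min\Big\{1,\frac1M\sum_{j\ge1}y_j^2\Big\}\ge\frac1{24M}\sum_{j\ge1}\chi(y_j).\qquad∎$$

**Lemma A.3.** For any $\varepsilon\ge0$, if $Y\approx_{\varepsilon,\delta}Y'$ and $|Y|,|Y'|\le B$, then $\mathbf EY\le\mathbf EY'+(e^\varepsilon-1)\mathbf E|Y'|+2\delta B$.

*Proof.* Integrating tail probabilities gives $\mathbf EY_+\le e^\varepsilon\mathbf EY'_++\delta B$ and $\mathbf EY_-\ge e^{-\varepsilon}\mathbf EY'_--\delta B$. Subtract, and use $1-e^{-\varepsilon}\le e^\varepsilon-1$. ∎

## B Proofs

### B.1 Proof of Lemma 3.1

Since $\operatorname{clip}$ is odd, $x$ is a martingale in $[0,1]^T$. This gives the inclusion probabilities. In each round, $\Sigma=(I+DPD)^{-1}$ satisfies $\Sigma\preceq I$ and $\Sigma_{tt}\ge1/(\Sigma^{-1})_{tt}\ge1/2$.

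*Part 1.* The correlation matrix $C$ of $\zeta$ satisfies $C\preceq2I$. By the Schur product theorem, so do its entrywise powers $C^{\circ k}$ for $k\ge1$, because $2I-C^{\circ k}=(2I-C)\circ C^{\circ(k-1)}$.

Take mean-zero functions $h_t(\zeta_t)$, and let $\hat h_k$ be the vector of their $k$-th normalized Hermite coefficients. Then

$$\mathbf{Var}\sum_th_t(\zeta_t)=\sum_{k\ge1}\hat h_k^\top C^{\circ k}\hat h_k\le2\sum_t\mathbf{Var}\,h_t(\zeta_t).$$

Apply this to the increment of $\langle a,x\rangle$ in each round. The same inequality holds in Step 3 by independence. Martingale increments are orthogonal, so summing gives $\mathbf{Var}\langle a,\mathbf 1_S\rangle\le2\sum_ta_t^2\,q(1-q)$.

*Part 2.* We have $(Da)(Da)^\top\preceq v\Sigma^{-1}$, so $\langle Da,\zeta\rangle$ has variance at most $v$. Clipping changes each coordinate of $\gamma\zeta$ by at most $\gamma e^{-1/(4\gamma^2)}=\gamma/N$ in $L_2$. Each increment of $\langle a,x\rangle$ therefore has $L_2$ norm at most $\gamma(\sqrt v+1)$. The rounds contribute variance at most $4R\gamma^2v\le132v\ln N$.

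It remains to bound Step 3. One round changes $D_{tt}$ to at most $D_{tt}(1+y)$, where $y=\pm\operatorname{clip}(\gamma\zeta_t)$ is symmetric. Since $\mathbf E\min\{G^2,1\}>1/2$ for a standard normal $G$, we have $\mathbf Ey^2\ge\gamma^2/4$. Thus

$$\mathbf E\sqrt{1+y}\le1-\mathbf Ey^2/8\le1-\gamma^2/32.$$

After $R$ rounds, $\mathbf ED_{tt}\le\mathbf E\sqrt{D_{tt}}\le1/N$. So Step 3 adds variance at most $\sum_t\mathbf ED_{tt}\le1$.

*Part 3.* Let $Y_r$ be the value of $\langle a,x\rangle$ after round $r$. Write $\zeta=\Sigma^{1/2}G$ with $G$ standard Gaussian. The increment $Y_r-Y_{r-1}$ is a mean-zero function of $G$ with Lipschitz constant at most $\gamma\|Da\|_2\le\gamma\sqrt{Y_{r-1}}$. By Gaussian concentration,

$$\mathbf E[e^{\theta Y_r}\mid\text{past}]\le e^{(\theta+\gamma^2\theta^2/2)Y_{r-1}}.$$

Take $\theta_r=1/(\gamma^2(R+r))$, which satisfies $\theta_r+\gamma^2\theta_r^2/2\le\theta_{r-1}$. Then $e^{\theta_rY_r}$ is a supermartingale. By Ville's inequality, with probability at least $1-\beta$ we have $\theta_rY_r\le\theta_0q\|a\|_1+\ln(1/\beta)$ for all $r$. Finally, $\theta_r\ge\theta_0/2=1/(2R\gamma^2)$. ∎

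### B.2 Proof of Lemma 3.2

Let $\mathbb P$ be the law of the walk on $T$. Define another process $\mathbb Q$ on $T$. In each round it draws the coordinates of $\zeta$ on $T-u$ as the walk on $T-u$ would. It then draws the coordinates on $T_u$ from their conditional law in the real walk. Restricted to $T-u$, this process is exactly the walk on $T-u$.

Let $\widetilde{\mathbb P}$ take a $\mathbb P$-step at safe states and a $\mathbb Q$-step at the other states. Its total variation distance from $\mathbb P$ is at most $\delta/6$.

Multiplying the conditional moment bounds over the rounds shows that $\widetilde{\mathbb P}$ and $\mathbb Q$ satisfy $(\alpha-1)\mathrm D_\alpha\le R\alpha^2\eta^2=1/4$ in both directions. By Markov's inequality, the privacy loss in either direction exceeds $\varepsilon$ with probability at most $e^{1/4-(\alpha-1)\varepsilon}\le\delta/2$. Since $\delta/2+e^\varepsilon\delta/6\le\delta$, we get $\mathbb P\approx_{\varepsilon,\delta}\mathbb Q$. Restricting to $T-u$ and performing Step 3 are post-processing. ∎

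### B.3 Proof of Theorem 3.6

We use a strongly concave truncation objective, as in [14], and select its threshold in the manner of [6, 14].

For a threshold $\tau$, let $y$ maximize $G(y)=\sum_t(2y_t-y_t^2)=n-\|\mathbf 1-y\|_2^2$ over $y\in[0,1]^T$, subject to $\sum_{t\in T_u}y_t\le\tau$ for all $u$. Let $G_\tau$ be the optimal value. Let $y'$ be the optimizer for $T-u$, padded with zeros.

The vector $y'$ is feasible for $T$, and setting $y$ to zero on $T_u$ loses at most $2\tau$. By strong concavity,

$$\|y-y'\|_2^2\le G_\tau(T)-G_\tau(T-u)\le2\tau.\tag{8}$$

*The sampler.* Consider the $L$ thresholds $1,2,4,\dots,2^{\lceil\log_2\Delta\rceil}$, and let $\omega=2L\ln(LN)/\varepsilon^2$. Choose the threshold that maximizes $G_\tau+\operatorname{Lap}(2\tau L/\varepsilon)-2\omega\tau$. By (8) and basic composition, this choice is $\varepsilon$-DP. Then run Algorithm 1 with $P_{tt'}=y_ty_{t'}\langle w_t,w_{t'}\rangle/v$, where

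$$v=\frac9{\eta^2}\big(4q\tau+2R\gamma^2\ln(6/\delta)\big).$$

*Stability.* Fix $\tau$. Let $B$ have columns $D_{tt}y_tw_t/\sqrt v$, and define $B'$ likewise from $y'$. The walk on $T$ uses the precision matrix $K=I+B^\top B$. Under the precision matrix $K'=I+B'^\top B'$, the marginal on $T-u$ is the law used by the walk on $T-u$.

Apply Lemma 3.1(3) with $a_t=(y_t-y'_t)^2$. By (8), with probability at least $1-\delta/6$, every state satisfies $\|B-B'\|_F^2\le\langle a,x\rangle/v\le\eta^2/9$. At such a state,

$$\|K'^{-1/2}(K-K')K'^{-1/2}\|_F\le2\|B-B'\|_F+\|B-B'\|_F^2\le\eta.$$

The state is therefore safe, by Lemma A.1 and data processing. Lemma 3.2 and the privacy of $\tau$ give $(2\varepsilon,\delta)$-stability. Running the construction with $\varepsilon/2$ gives the stated guarantee.

*Error.* With probability at least $1-1/N$, every Laplace variable is at most $\omega\tau$ in absolute value. For nonempty $T$, some threshold in $[\tau^*,2\tau^*)$ has $G_\tau=n$. Hence the selected threshold satisfies

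$$\|\mathbf 1-y\|_2^2+\omega\tau\le6\omega\tau^*.$$

Split $w_{t,g}=y_tw_{t,g}+(1-y_t)w_{t,g}$. Apply Lemma 3.1(2) to the first part and Lemma 3.1(1) to the second. This gives

$$\mathbf{Var}f_g(S)\le266\,v\ln N+4q\|\mathbf 1-y\|_2^2=\tilde O\big((q\tau^*+1)/\varepsilon^2\big).$$

The estimate is unbiased for every threshold. By Lemma 3.1(1), the failure event adds at most $2qn/N\le1$ to the variance. Taking the square root and dividing by $q$ completes the proof. ∎
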